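\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\H{{\mathcal{H}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Merely differentiable Lagrangians]{Euler equation and envelope theorem for merely differentiable Lagrangians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what remains of the Euler equation for a $C^1$ minimizer when the Lagrangian is differentiable but no Lipschitz bound is assumed. The momentum is continuous, the force is of Baire class one, the equation holds on a dense open set, and there is no other restriction. Newton's law, the geodesic equation and the envelope formula can all fail for everywhere differentiable data. The compact sets of times on which the bound can be omitted are exactly the countable ones. For Lagrangians with differentiable coefficients their critical dimension is $1/2$.
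\end{abstract}

\maketitle

\section{Introduction}
We study the first order conditions and the value function $V(\pi)$ of the Lagrange problems
\[
(\mathcal{V}, \pi)
\left\{
\begin{array}{rl}
{\rm Minimize} & J_0(x,\pi)\\
{\rm subject} \; {\rm to} & x \in C^1([0,1], M),\; x(0) = a_0,\; x(1) = a_1\\
\null & \forall i = 1,...,k, \; J_i(x, \pi) \leq 0\\
\null & \forall i = k+1,...,m, \; J_i(x, \pi) = 0,
\end{array}
\right.
\]
where $M\subset\R^n$ is open and $J_i(x,\pi):=\int_0^1L_i(t,x(t),x'(t),\pi)\,dt$.

In the envelope theorems of Blot and Yilmaz \cite{BY} (written for maximization), the data are differentiated only at the solutions. Their static theorem needs no Lipschitz condition. For $(\mathcal V,\pi)$ they add one, named (B{\sc int}1): on a tube around the solution, the integrands are Lipschitz with a constant which is integrable in $t$. Yet both the Euler equation and the envelope formula make sense without it. We ask what survives when this condition is dropped, and on how large a set of times it can be dropped at no cost.

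The general theorems on the Euler equation that we know keep an integrable bound or a growth condition on the derivatives near the solution; see \cite{Cl}, \cite{FM}. In the counterexamples of Ball and Mizel \cite{BM} the Lagrangian is smooth, the failure comes from an unbounded velocity, and the differential equation still holds outside a closed null set. Gratwick and Preiss \cite{GP}, followed by Gratwick \cite{Gr}, construct singular minimizers of continuous Lagrangians. The Lagrangian of \cite{GP} has a corner along the minimizer, so that there is no Euler equation to test. In Riemannian geometry, shortest paths solve the geodesic equation if the metric is $C^1$ (see \cite{SS}), and they solve it in the sense of Filippov if the metric is Lipschitz \cite{LLS}. Their regularity for H\"older metrics is determined in \cite{LY}. We know of no work on the everywhere differentiable case without a Lipschitz bound, although the equation then has a classical meaning at each point.
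\vskip1mm
\noindent
Our first result describes all the pairs $(D_3L,D_2L)$ which occur along a $C^1$ minimizer (Theorem \ref{th31}). The second one concerns the compact set of times where the local bound is lost (Theorem \ref{th32}). In general such a set is harmless if and only if it is countable. For Lagrangians with differentiable coefficients, such as those of Mechanics, it is harmless if it is $\sigma$-finite for the Hausdorff measure $\H^{1/2}$, and it is never harmless if its dimension exceeds $1/2$. We obtain an everywhere differentiable metric on the plane with a shortest path of class $C^{1,1}$ which violates the geodesic equation on nearly all of its length (Corollary \ref{cor34}). Finally we prove an envelope theorem in which the bound is lost on a small set, and we show that the theorem of \cite{BY} becomes false if (B{\sc int}1) is simply deleted (Theorem \ref{th51}).

The idea of making a given curve minimal by a term which penalizes departures from it is taken from \cite{GP}. Here this term must have zero derivative along the curve. We place it over the gaps of a nowhere dense set, where it forces competitors to come back close to the curve at selected times.
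\vskip1mm
\noindent
Section 2 contains the definitions. The results on the Euler equation are stated in Section 3. Section 4 proves them, first the positive results and then the constructions. Section 5 returns to $(\mathcal V,\pi)$.

\section{Notation and Preliminaries}
\subsection{Differentiability.} In finite dimension, differentiable means Fr\'echet (equivalently Hadamard) differentiable. We write $D_j$ for the partial differential in the $j$-th variable and identify $\R^n$ with its dual. A function is of Baire class one if it is a pointwise limit of continuous functions. $AC_0$ is the space of the absolutely continuous $h:[0,1]\to\R^n$ with $h(0)=h(1)=0$. Open subsets of $[0,1]$ are relatively open.

\subsection{Euler equation and singular set.} Let $L:[0,1]\times M\times\R^n\to\R$ be continuous, $J(y):=\int_0^1L(t,y,y')\,dt$, and $x\in C^1([0,1],M)$. When they exist, the {\it momentum} and the {\it force} of $(L,x)$ are
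\[
p(t):=D_3L(t,x(t),x'(t)),\qquad q(t):=D_2L(t,x(t),x'(t)).
\]
The {\it Euler equation holds on} an open set $U\subset[0,1]$ if $p,q\in L^1_{loc}(U)$ and $\int(q\cdot h+p\cdot h')\,dt=0$ for all $h\in C_c^\infty(U\cap\,]0,1[,\R^n)$. By the Du Bois-Reymond lemma, this says that on each component of $U$, $p$ is a.e. equal to a primitive of $q$.

We set
\[
\Lambda(t,u,w):=L(t,x(t)+u,x'(t)+w)-L(t,x(t),x'(t)).
\]
A time is {\it regular} if it has a neighborhood $O$ such that, for some $\rho>0$ and $\xi\in L^1(O)$,
\[
|\Lambda(t,u,w)|\le\xi(t)(|u|+|w|)\quad\text{when } t\in O,\ |u|+|w|\le\rho .
\]
The other times form the {\it singular set} $\Sigma$ of $(L,x)$, which is compact. Under (B{\sc int}1) of \cite{BY} it is empty.

\subsection{Small sets.} $|E|$ is the Lebesgue outer measure of $E\subset\R$, and $\H^{1/2}$ is defined from the sums $\sum({\rm diam}\,E_j)^{1/2}$. A compact set $K\subset[0,1]$ has {\it positive $\frac12$-capacity} if it carries a probability measure $\nu$ with $\iint|s-t|^{-1/2}d\nu(s) d\nu(t)<\infty$. This is so when its Hausdorff dimension exceeds $1/2$ (\cite{BP}, Chapter 3). It is {\it porous} if, for some $\sigma>0$, every compact interval $I\subset[0,1]$ contains a point at distance at least $\sigma|I|$ from $K$.

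We use two classical results, in which a gauge is a continuous increasing function $g$ with $g(0)=0$. If a compact set $K$ is not $\sigma$-finite for $\H^{1/2}$, then $\H^g(K)>0$ for some gauge such that $g(r)=o(r^{1/2})$ as $r\to0$ (Besicovitch \cite{Be}; see also \cite{Ro}). If $\H^g(K)>0$, then $K$ carries a nonzero measure $\mu$ with $\mu(I)\le g(|I|)$ for all intervals $I$ (Frostman; see \cite{BP}, Chapter 3).

\section{The Euler equation}
We consider the following conditions on a pair $(L,x)$.
\vskip1mm
\noindent
\underline{\bf Condition on the solution.}\\
{\bf (C{\sc sol})} $x$ is a local minimizer of $J$, for the $C^1$ norm, among the $C^1$ functions with the same endpoints.\\
\underline{\bf Conditions on the integrand.}\\
{\bf (C{\sc int})} $L$ is continuous and, for every $t$, $L(t,\cdot,\cdot)$ is differentiable at $(x(t),x'(t))$.\\
{\bf (C{\sc int}-bis)} $L(t,u,v)=F(a(t,u),v)$, where $F\in C^2(\R^l\times\R^n,\R)$ and the mapping $a:[0,1]\times M\to\R^l$ is differentiable at every point.
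\vskip1mm
\noindent
Condition (C{\sc int}-bis) implies (C{\sc int}). It covers the Lagrangians which are quadratic polynomials in $v$ with differentiable coefficients.

\begin{theorem}\label{th31} {\bf (Momenta and forces of minimizers).} For two functions $p,q:[0,1]\to\R^n$, the following assertions are equivalent.
\begin{itemize}
\item[{\bf (i)}] They are the momentum and the force of a pair which satisfies (C{\sc sol}) and (C{\sc int}).
\item[{\bf (ii)}] $p$ is continuous, $q$ is of Baire class one, and the Euler equation holds on a dense open subset of $[0,1]$.
\item[{\bf (iii)}] They are the momentum and the force of $(L,0)$ for a Lagrangian $L(t,u,v)=B(t,v)+A(t,u)$ such that $B$ is $C^1$, $B(t,v)-|v|^2$ is convex in $v$, $A$ is differentiable at every point of $[0,1]\times\R^n$, and $0$ is the unique minimizer of $J$ on $AC_0$.
\end{itemize}
\end{theorem}

We call a compact set $K\subset[0,1]$ {\it removable for} (C{\sc int}) if the Euler equation holds on $[0,1]$ for every pair, in any dimension $n$, which satisfies (C{\sc sol}), (C{\sc int}), $\Sigma\subset K$ and $q\in L^1$. The last requirement is needed to write the equation. Removability for (C{\sc int}-bis) is defined in the same way.

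\begin{theorem}\label{th32} {\bf (Removable sets).} Let $K\subset[0,1]$ be compact.
\begin{itemize}
\item[{\bf (i)}] $K$ is removable for (C{\sc int}) if and only if it is countable.
\item[{\bf (ii)}] If $K$ is $\sigma$-finite for $\H^{1/2}$, it is removable for (C{\sc int}-bis).
\item[{\bf (iii)}] If $K$ has positive $\frac12$-capacity, or if $K$ is porous and not $\sigma$-finite for $\H^{1/2}$, it is not removable for (C{\sc int}-bis).
\end{itemize}
\end{theorem}

Assertion (iii) follows from a more precise result, which applies to $f(v)=\frac12v^2$.

\begin{theorem}\label{th33} {\bf (Acceleration without force).} Let $K$ be as in Theorem \ref{th32} (iii), and let $f\in C^2(\R,\R)$ with $f''>0$. There exist a compact set $C\subset K$, a nonzero finite atomless measure $\mu$ carried by $C$, a function $x\in C^1(\R,\R)$ with $0\le x'\le1$, and a bounded function $A:\R^2\to\R_+$, with the following properties.
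\begin{itemize}
\item[{\bf (a)}] $A$ is differentiable everywhere and $C^\infty$ outside $C\times\R$. Both $A$ and $DA$ vanish on the graph of $x$.
\item[{\bf (b)}] $x$ is the unique minimizer of $\int_0^1(f(y')+A(t,y))\,dt$ on $x+AC_0$.
\item[{\bf (c)}] $f'(x'(t))=f'(0)+\mu([0,t])$ for all $t\in[0,1]$.
\end{itemize}
If $K=[0,1]$ and $\varepsilon>0$, one can have $|C|>1-\varepsilon$, with $\mu$ proportional to the Lebesgue measure on $C$.
\end{theorem}

\begin{corollary}\label{cor34} Let $\varepsilon>0$. There exist a bounded, everywhere differentiable function $\Omega:\R^2\to[1,\infty[$ and an arc $\gamma:[0,\ell]\to\R^2$ of class $C^{1,1}$, with $|\gamma'|=1$, such that the following assertions hold.
\begin{itemize}
\item[{\bf ($\alpha$)}] Up to parametrization, $\gamma$ is the only shortest path between its endpoints for the metric $\Omega^2(dz_1^2+dz_2^2)$.
\item[{\bf ($\beta$)}] $\gamma$ minimizes the autonomous action $\int_0^\ell\frac12(|z'|^2+\Omega(z)^2)\,ds$ among the paths with the same endpoints.
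\item[{\bf ($\gamma$)}] Along $\gamma$ we have $\Omega=1$ and $D\Omega=0$, so that the geodesic equation and Newton's law both read $\gamma''=0$. However $\gamma''\neq0$ on a set of measure greater than $(1-\varepsilon)\ell$.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem35} For porous sets, Theorem \ref{th32} is an exact criterion. Thus the middle-half Cantor set is removable for (C{\sc int}-bis), and the middle-third Cantor set is not. We do not decide the case of the sets of zero $\frac12$-capacity which are neither porous nor $\sigma$-finite for $\H^{1/2}$.
\end{remark}

\section{Proofs of the results of Section 3}
\subsection{Necessary conditions}
\begin{lemma}\label{lem41} Under (C{\sc int}), $p$ and $q$ are of Baire class one and locally integrable outside $\Sigma$, and $\Sigma$ is nowhere dense. For each compact set $S\subset[0,1]\setminus\Sigma$,
\begin{equation}\label{eq41}
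\int_S\ \sup_{|u|+|w|\le s}|\Lambda(t,u,w)-q(t)\cdot u-p(t)\cdot w|\,dt=o(s)\quad(s\to0+).
\end{equation}
If (C{\sc sol}) also holds, the Euler equation holds on $[0,1]\setminus\Sigma$.
\end{lemma}
\begin{proof} The coordinates of $p$ and $q$ are pointwise limits of continuous difference quotients. For large integers $j$, let $E_j$ be the set of the $t$ such that $|\Lambda(t,u,w)|\le j(|u|+|w|)$ whenever $|u|+|w|\le1/j$. These sets are closed and cover $[0,1]$. By Baire's theorem the union of their interiors is dense, and it consists of regular times.

By compactness, a single pair $(\rho,\xi)$ serves on $S$. Then $|p|,|q|\le\xi$ on $S$. The integrand of (\ref{eq41}) is measurable, since the supremum can be taken over a countable set. After division by $s\le\rho$, it is at most $2\xi$ and it tends pointwise to $0$. Dominated convergence gives (\ref{eq41}). Hence, for a test function $h$ supported outside $\Sigma$, the derivative of $s\mapsto J(x+sh)$ at $0$ is $\int(q\cdot h+p\cdot h')\,dt$. It vanishes under (C{\sc sol}).
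\end{proof}

Let $t_0\in[0,1]$ and $\eta\in C_c^\infty(]0,1[,\R^n)$. For $0<r<1$, the function
\begin{equation}\label{eq42}
h_r(t):=r\,\eta\big((t-(1-r)t_0)/r\big)
\end{equation}
is supported in a subinterval of $[0,1]$ of length $r$ which contains $t_0$. By continuity of $\Lambda$,
\begin{equation}\label{eq43}
\lim_{r\to0}\frac{J(x+h_r)-J(x)}{r}=\int_0^1\Lambda(t_0,0,\eta'(s))\,ds .
\end{equation}
The next lemma rests on the fact that the classical Weierstrass condition requires no domination.

\begin{lemma}\label{lem42} Assume (C{\sc int}). Let $O\subset[0,1]$ be open and $\rho>0$. If the limit (\ref{eq43}) is nonnegative whenever $t_0\in O$ and $\|\eta'\|_\infty<\rho$, then $p$ is continuous on $O$. In particular $p$ is continuous on $[0,1]$ under (C{\sc sol}).
\end{lemma}
\begin{proof} By mollification, the integral in (\ref{eq43}) remains nonnegative for Lipschitz functions $\eta$ with compact support in $]0,1[$ and $\|\eta'\|_\infty<\rho$. Let $|w|<\rho$ and $0<\varepsilon<1$. We take $\eta'=w$ on an interval of length $\varepsilon/3$, $\eta'=-\varepsilon w$ on an adjacent interval of length $1/3$, and $\eta'=0$ elsewhere. This gives $\varepsilon\Lambda(t_0,0,w)+\Lambda(t_0,0,-\varepsilon w)\ge0$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain
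\[
\Lambda(t_0,0,w)\ge p(t_0)\cdot w\qquad(t_0\in O,\ |w|<\rho).
\]
Therefore $p$ is bounded on $O$. Every cluster value $\bar p$ of $p$ at $t_0$ satisfies $\Lambda(t_0,0,w)\ge\bar p\cdot w$ for $|w|<\rho$. Since $\Lambda(t_0,0,\cdot)$ vanishes at $0$ and has gradient $p(t_0)$ there, $\bar p=p(t_0)$.
\end{proof}

\begin{lemma}\label{lem43} Let $p$ be continuous and $q\in L^1$. Assume that the Euler equation holds outside a compact set $K$, and that $|K|=|p_i(K)|=0$ for each coordinate $p_i$ of $p$. Then it holds on $[0,1]$.
\end{lemma}
\begin{proof} Let $s<t$. For each component $I$ of $[s,t]\setminus K$ we have $|p_i(I)|\le\int_I|q|$. By the intermediate value theorem, $|p_i(t)-p_i(s)|\le|p_i([s,t])|\le\int_s^t|q|$. So $p$ is absolutely continuous, and $p'=q$ a.e. because $|K|=0$.
\end{proof}

The following comparison argument is a pointwise one of Campanato type; compare \cite{GG}.

\begin{lemma}\label{lem44} Under (C{\sc sol}) and (C{\sc int}-bis), $|p_i(E)|=0$ for each $i$ and each $E\subset[0,1]$ such that $\H^{1/2}(E)<\infty$.
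\end{lemma}
\begin{proof} We have $J(x+h)\ge J(x)$ for all Lipschitz $h\in AC_0$ with $\|h'\|_\infty$ small. Indeed $h'$ is the a.e. limit of continuous functions with mean zero which are bounded by $2\|h'\|_\infty$.

Fix $t_0$ and $\varepsilon>0$. Let $I\subset[0,1]$ be a compact interval of small length $r$ containing $t_0$, and denote averages on $I$ by the index $I$. Let $\zeta:=(p-p_I)/|p-p_I|$, with $\zeta:=0$ where $p=p_I$. We define $h\in AC_0$ by $h'=-\varepsilon r^{1/2}(\zeta-\zeta_I)$ on $I$ and $h=0$ elsewhere. Then
\[
|h'|\le2\varepsilon r^{1/2},\qquad|h|\le2\varepsilon r^{3/2},\qquad\int_Ip\cdot h'=-\varepsilon r^{1/2}\int_I|p-p_I| .
\]
Since $F$ is $C^2$, there is a constant $c$, independent of $\varepsilon$, such that for small $r$
\[
\Lambda(t,h,h')\le p\cdot h'+c|h'|^2+c\,|a(t,x+h)-a(t,x)| .
\]
We expand both values of $a$ at $(t_0,x(t_0))$. Their difference is $D_2a(t_0,x(t_0))h(t)+o(r)=o(r)$, uniformly for $t\in I$. Integrating, we get
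\[
0\le-\varepsilon r^{1/2}\int_I|p-p_I|+4c\varepsilon^2r^2+o(r^2).
\]
As $\varepsilon$ is arbitrary, the average of $|p-p_I|$ on $I$ is $o(|I|^{1/2})$ when $I$ shrinks to $t_0$. If $I'$ is a half of $I$, then $|p_{I'}-p_I|$ is at most twice this average. Summing over successive halves which contain $t_0$, and using the continuity of $p$, we obtain $|p(t_0)-p_I|=o(|I|^{1/2})$.

Fix $\delta>0$. Let $E_j$ be the set of the $t_0\in E$ such that $|p(t_0)-p_I|\le\delta|I|^{1/2}$ for all $I\ni t_0$ with $|I|\le1/j$. These sets increase to $E$. If $s,t\in E_j$ and $|s-t|\le1/j$, then $|p(s)-p(t)|\le2\delta|s-t|^{1/2}$. Hence $|p_i(E_j)|\le2\delta\H^{1/2}(E)$. The outer measure is continuous along increasing unions, so $p_i(E)$ satisfies the same bound. We let $\delta\to0$.
\end{proof}

\subsection{Lagrangians with given momentum and force}
\begin{lemma}\label{lem45} Let $C\subset\R$ be compact and nonempty, and $d:={\rm dist}(\cdot,C)$. Let $\omega:\R_+\to\R_+$ be bounded, continuous and positive outside $0$, with $\omega(r)=o(r)$ at $0$. Let $(G_i)$ be a family of intervals such that each compact subset of $\R\setminus C$ meets $G_i$ for finitely many $i$ only, and let $\varepsilon_i>0$.

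Then there exists a bounded, everywhere differentiable $\phi:\R\times\R^n\to\R_+$, of class $C^\infty$ outside $C\times\R^n$, such that $\phi(t,0)=0$ and $D\phi(t,0)=0$ for all $t$, and
\[
\phi(t,u)\ge\omega(d(t))\quad\text{when } t\in G_i,\ |u|\ge\varepsilon_i .
\]
\end{lemma}
\begin{proof} A partition of unity gives positive $C^\infty$ functions $\alpha,\beta$ on $\R\setminus C$ with $\omega(d)\le\alpha\le2\omega(d)$, and $\beta\le\varepsilon_i$ on $G_i\setminus C$. Let $\theta\in C^\infty(\R^n,[0,1])$ satisfy $\theta(0)=0$ and $\theta(u)=1$ for $|u|\ge1$. We set $\phi(t,u):=\alpha(t)\theta(u/\beta(t))$ for $t\notin C$, and $\phi(t,u):=0$ for $t\in C$. Since $0\le\phi\le2\omega(d)$, $\phi$ has zero differential on $C\times\R^n$. Finally $D\phi(t,0)=0$ because $\phi$ is minimal at $(t,0)$.
\end{proof}

\begin{lemma}\label{lem46} If $p$ is continuous, there exists $B_0\in C^1([0,1]\times\R^n,\R)$, convex in the second variable, such that $B_0(t,0)=0$ and $D_2B_0(t,0)=p(t)$.
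\end{lemma}
\begin{proof} We write $p=\sum_jP_j$ with polynomials $P_j$ such that $\sum\|P_j\|_\infty<\infty$, and we choose $r_j>0$ with $\sum r_j\|P_j'\|_\infty<\infty$. Let $\chi\in C_c^\infty(\R^n,\R)$ with $\chi(0)=1$, and let $\psi(v):=\sqrt{1+|v|^2}-1$. The Hessian of $\psi$ is positive definite, so for a large constant $c$ all the functions $v\mapsto\chi(v)\,e\cdot v+c\psi(v)$, $|e|\le1$, are convex. We set
\[
B_0(t,v):=\sum_j\Big(\chi(v/r_j)\,P_j(t)\cdot v+c\,r_j\|P_j\|_\infty\,\psi(v/r_j)\Big).
\]
The $j$-th term is convex in $v$; at $v=0$ it vanishes and its gradient in $v$ is $P_j(t)$. Its derivatives in $v$ and in $t$ are bounded by fixed multiples of $\|P_j\|_\infty$ and of $r_j\|P_j'\|_\infty$ respectively. So the series of the derivatives converge uniformly.
\end{proof}

\begin{lemma}\label{lem47} Let $p$ be continuous and $q$ of Baire class one, and let the Euler equation hold on a dense open set $U$. There exist an everywhere differentiable $A:[0,1]\times\R^n\to\R$, with $A(t,0)=0$ and $D_2A(t,0)=q(t)$, and a bounded continuous nondecreasing $\sigma:\R_+\to\R_+$, with $\sigma(0)=0$, such that for all $h\in AC_0$
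\begin{equation}\label{eq44}
\mathcal E(h):=\int_0^1\big(A(t,h)+p\cdot h'\big)\,dt\ \ge\ -N\sigma(N),\quad\text{where } N:=\int_0^1|h'|\,dt .
\end{equation}
If $q=0$ and $U\ne[0,1]$, $A$ can be taken $C^\infty$ on $U\times\R^n$.
\end{lemma}
\begin{proof} {\sf Step 1: a first extension.} This step is an elementary case of the extension theorem of \cite{ALP}. Let $q_j$ be polynomials which converge pointwise to $q$. Let $r_j$ decrease strictly to $0$, with $r_j(\|q_j'\|_\infty+\|q_{j+1}'\|_\infty)\to0$. Let $\tilde q(t,r)$ be equal to $q_j(t)$ for $r=r_j$, affine in $r$ on each $[r_{j+1},r_j]$, and equal to $q_1(t)$ for $r\ge r_1$. We set $A_0(t,u):=\tilde q(t,|u|)\cdot u$ and $A_0(t,0):=0$. The Lipschitz constant of $A_0(\cdot,u)$ tends to $0$ with $u$, and $\tilde q(t_0,r)\to q(t_0)$ as $r\to0$. Hence, at each point $(t_0,0)$,
\begin{equation}\label{eq45}
A_0(t,u)=q(t_0)\cdot u+o(|t-t_0|+|u|).
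\end{equation}
In particular the pair $(A_0,0)$ satisfies (C{\sc int}). By Lemma \ref{lem41} there is a nonempty, nowhere dense compact set $C\subset[0,1]$ which contains $[0,1]\setminus U$ and the singular set of this pair. Let $d:={\rm dist}(\cdot,C)$.

{\sf Step 2: choice of the scales.} For $k\ge1$ we cut $[0,1]$ into $3k^2$ closed cells of equal length. Let $S_k$ be the union of the cells disjoint from $C$. In the interior of each cell which meets $C$, or is adjacent to a cell which meets $C$, we choose a compact interval of positive length disjoint from $C$. These intervals form a family $\mathcal G_k$, and $d\le k^{-2}$ on each of them. Using (\ref{eq41}), we choose inductively $s_k>0$ such that $s_{k+1}\le s_k/(k+1)$ and
\begin{align}
\int_{S_k}\sup_{|u|\le s}|A_0(t,u)-q(t)\cdot u|\,dt&\le s/k&&(0<s\le s_k),\label{eq46}\\
(k+2+\|p\|_\infty)s_k&\le\int_Gd(t)^2\,dt&&(G\in\mathcal G_k).\label{eq47}
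\end{align}
Then we define $\varepsilon_k>0$ by
\begin{equation}\label{eq48}
\big(2(3k^2+1)\|p\|_\infty+k\big)\varepsilon_k=s_{k+1}/k .
\end{equation}

{\sf Step 3: definition of $A$.} The function $b(r):=\sum_{j\ge2}\min(r,s_j)$ is continuous, $b(r)/r\to\infty$ as $r\to0+$, and
\begin{equation}\label{eq49}
b(r)\le kr+2s_{k+2}\le kr+2s_{k+1}/k\qquad(k\ge1,\ r\ge0).
\end{equation}
Let $A_1(t,u):=\max\{A_0(t,u),-b(|u|)\}$. For fixed $t_0$ and small $u$ we have $-b(|u|)\le q(t_0)\cdot u$, and so $|A_1-q(t_0)\cdot u|\le|A_0-q(t_0)\cdot u|$. Thus $A_1$ is continuous and satisfies (\ref{eq45}). A partition of unity gives a function $A_2$, of class $C^\infty$ on $\{u\ne0\}$, with $A_1\le A_2\le A_1+|u|^2$. It satisfies (\ref{eq45}) too, so it is differentiable everywhere.

Let $\phi$ be given by Lemma \ref{lem45} for $\omega(r)=\min(r^2,1)$ and all the intervals $G\in\mathcal G_k$, $k\ge1$, with the numbers $\varepsilon_k$. We set $A:=A_2+\phi$. When $q=0$ and $U\neq[0,1]$, we take $A_0=A_1=A_2=0$ and $C=[0,1]\setminus U$, which gives the last assertion.

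{\sf Step 4: the estimate.} Let $h\in AC_0$, so that $|h|\le N$. If $N>s_{k+1}$, (\ref{eq49}) gives
\begin{equation}\label{eq410}
\mathcal E(h)\ge\int_0^1\phi(t,h)\,dt-(k+2+\|p\|_\infty)N .
\end{equation}
Assume that $s_{k+1}<N\le s_k$. If $|h|\ge\varepsilon_k$ throughout some $G\in\mathcal G_k$, then $\mathcal E(h)\ge0$ by (\ref{eq47}) and (\ref{eq410}).

Otherwise we pick in each $G\in\mathcal G_k$ a point where $|h|<\varepsilon_k$. These points cut $[0,1]$ into at most $3k^2+1$ compact intervals $I$, and $|h|<\varepsilon_k$ at both ends of each $I$. If $I\subset S_k$, we use $A\ge A_0$ and $q\cdot h+p\cdot h'=(p\cdot h)'$ to get
\[
\int_I\big(A(t,h)+p\cdot h'\big)\ge-2\|p\|_\infty\varepsilon_k-\int_I\sup_{|u|\le N}|A_0(t,u)-q(t)\cdot u|\,dt .
\]
If $I\not\subset S_k$, then $I$ meets a cell which meets $C$. It lies in the union of this cell and its neighbors, so $|I|\le k^{-2}$. Let $N_I:=\int_I|h'|$, and let $\omega_p$ be the modulus of continuity of $p$. On $I$ we have $|h|\le\varepsilon_k+N_I$. We use $A\ge-b(|u|)$ with (\ref{eq49}), and we compare $p$ with its value at one end of $I$. This yields
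\[
\int_I\big(A(t,h)+p\cdot h'\big)\ge-|I|\big(k\varepsilon_k+kN_I+2N/k\big)-2\|p\|_\infty\varepsilon_k-\omega_p(k^{-2})N_I .
\]
Summing over $I$, and using (\ref{eq46}) and (\ref{eq48}), we obtain
\[
\mathcal E(h)\ge-\big(5/k+\omega_p(k^{-2})\big)N\qquad(s_{k+1}<N\le s_k).
\]
For $N>s_1$, (\ref{eq410}) gives $\mathcal E(h)\ge-(3+\|p\|_\infty)N$. The coefficient of $-N$ in these estimates is a bounded function of $N$ which tends to $0$ with $N$. It therefore has a majorant $\sigma$ of the required kind.
\end{proof}

\subsection{Proof of Theorem \ref{th31}}
Lemmas \ref{lem41} and \ref{lem42} show that (i) implies (ii), and (iii) clearly implies (i). Assume (ii), and take $B_0$, $A$ and $\sigma$ from Lemmas \ref{lem46} and \ref{lem47}. The function $\Phi(s):=\int_0^{2s}\sigma$ is convex, nondecreasing and $C^1$. Moreover $\Phi(0)=\Phi'(0)=0$ and $\Phi(s)\ge s\sigma(s)$. We set
\[
B(t,v):=B_0(t,v)+\Phi(|v|)+|v|^2 .
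\]
Then $L=B+A$ has the required regularity, momentum and force, and $J(0)=0$. By convexity $B_0(t,v)\ge p(t)\cdot v$. Jensen's inequality and (\ref{eq44}) give, for $h\in AC_0$,
\[
J(h)\ge\mathcal E(h)+\Phi(N)+\int_0^1|h'|^2\ge\int_0^1|h'|^2 .
\]
This proves (iii).

\subsection{A dyadic inequality}
Here $n=1$. Dyadic intervals are the closed intervals $[j2^{-k},(j+1)2^{-k}]\subset[0,1]$, and $\hat I$ is the parent of $I\neq[0,1]$. Let $\mu$ be a nonzero finite atomless measure carried by a compact set $C\subset[0,1]$. Let $\mathcal D$ be the set of the dyadic $I$ with $\mu(I)>0$, let $d:={\rm dist}(\cdot,C)$, and let $d_I:=\max_Id$. Each $I\in\mathcal D$ meets $C$, so $d_I\le|I|$. We need gaps which are large compared with the mass:
\begin{equation}\label{eq411}
d_I>0\ \text{ for all } I\in\mathcal D,\qquad\frac{\mu(\hat I)^2\,|I|}{d_I^2}\to0\ \text{ as } |I|\to0,\ I\in\mathcal D .
\end{equation}
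This condition is unchanged if $\mu$ is multiplied by a positive constant.

\begin{lemma}\label{lem48} Let $c>0$, and let $\Psi$ be even and convex, with $\Psi(w)=cw^2$ on $[-1,1]$. Assume (\ref{eq411}) and $\mu(C)\le c/2$. There exists a bounded, everywhere differentiable $\phi:\R^2\to\R_+$, of class $C^\infty$ outside $C\times\R$, with $\phi(\cdot,0)=0$, such that
\[
\int|h|\,d\mu\le\int_0^1\big(\Psi(h')+\phi(t,h)\big)\,dt\qquad\text{for all } h\in AC_0 .
\]
\end{lemma}
\begin{proof} For $I\in\mathcal D$ let $\tau_I:=4\mu(I)|I|/c$. If moreover $I\ne[0,1]$, let $b_I:=8\mu(\hat I)^2|I|/c$ and $\eta_I:=b_I/d_I^2$. We set
\[
\omega(r):=\sup_I\ 2\eta_Id_I\min(1,2r/d_I)^2 .
\]
The term of index $I$ is continuous, is $o(r)$ at $0$, and is at most $\min(2\eta_I,4\eta_Ir)$. By (\ref{eq411}), only finitely many $\eta_I$ exceed a given positive number. So $\omega$ is bounded and continuous, and $\omega(r)=o(r)$. Since $d$ is $1$-Lipschitz, $I$ contains an interval of length $d_I/2$ on which $d\ge d_I/2$. Hence
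\begin{equation}\label{eq412}
\int_I\omega(d(t))\,dt\ge\eta_Id_I^2=b_I .
\end{equation}
A compact subset of $\R\setminus C$ meets finitely many $I\in\mathcal D$. Let $\phi$ be given by Lemma \ref{lem45} for $\omega$, the intervals $I\in\mathcal D$ and the numbers $\tau_I/2$.

Fix $h\in AC_0$ and set $H_I:=\max_I|h|$. We say that $I\in\mathcal D$ is {\it high} if $H_I>\tau_I$. Since $\tau_I\to0$ as $|I|\to0$, $\mu$-almost every point where $h\ne0$ lies in a high interval, hence in a maximal one. The maximal high intervals have disjoint interiors. It is therefore enough to prove, for each of them, that
\begin{equation}\label{eq413}
\mu(I)H_I\le\int_I\big(\Psi(h')+\phi(t,h)\big)\,dt .
\end{equation}

First assume that $\min_I|h|\le H_I/2$. The average of $|h'|$ on $I$ is then at least $s:=H_I/(2|I|)$. We have $s>s_0:=2\mu(I)/c$, and $0<s_0\le1$. By Jensen's inequality and convexity,
\[
\int_I\Psi(h')\ge|I|\,\Psi(s)\ge|I|\,s\,\Psi(s_0)/s_0=\mu(I)H_I .
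\]

Now assume that $|h|>H_I/2$ on $I$. Then $I\ne[0,1]$, because $h(0)=0$. By maximality $\hat I$ is not high, so $H_I\le\tau_{\hat I}$ and $\mu(I)H_I\le b_I$. Since $|h|>\tau_I/2$ on $I$, we have $\phi(t,h(t))\ge\omega(d(t))$ on $I$, and (\ref{eq413}) follows from (\ref{eq412}).
\end{proof}

\begin{lemma}\label{lem49} If $K$ is as in Theorem \ref{th32} (iii), there is a pair $(C,\mu)$ with $C\subset K$ which satisfies (\ref{eq411}). If $K=[0,1]$ and $0<\varepsilon<1$, one can take $|C|>1-\varepsilon$, with $\mu$ the Lebesgue measure on $C$.
\end{lemma}
\begin{proof} If $K$ is porous and not $\sigma$-finite for $\H^{1/2}$, we take $C=K$. The results recalled in Section 2.3 give a measure $\mu$ with $\mu(I)=o(|I|^{1/2})$ uniformly in $I$. As $d_I\ge\sigma|I|$, (\ref{eq411}) holds.

Now let $\nu$ be a probability measure on $K$ with finite energy. It is atomless. Two points $s\ne t$ lie together in at most one dyadic interval of each length, and this length is at least $|s-t|$. Therefore
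\[
\sum_I\nu(I)^2|I|^{-1/2}\le4\iint|s-t|^{-1/2}\,d\nu(s)\,d\nu(t)<\infty .
\]
So there are numbers $\kappa_I>0$, which tend to infinity as $|I|\to0$, such that
\[
\sum_{I\ne[0,1]}\kappa_I\,\nu(\hat I)^2|I|^{-1/2}<\varepsilon/2 .
\]
For $I\ne[0,1]$ with $\nu(I)>0$, let $\delta_I:=\min(1,\kappa_I\nu(\hat I)|I|^{-1/2})$. The interval $I$ contains at least $1/(2\delta_I)$ disjoint open intervals of length $\delta_I|I|$. One of them, $O_I$, satisfies $\nu(O_I)\le2\delta_I\nu(I)$. Let $C:=K\setminus\bigcup O_I$, and let $\mu$ be the restriction of $\nu$ to $C$. Then $\mu(C)>1-\varepsilon$.

If $I\in\mathcal D$ and $I\ne[0,1]$, then $\delta_I<1$, since otherwise the whole interior of $I$ has been removed. Hence $d_I\ge\delta_I|I|/2\ge\kappa_I\mu(\hat I)|I|^{1/2}/2$, which gives (\ref{eq411}). For $K=[0,1]$ we take for $\nu$ the Lebesgue measure.
\end{proof}

\subsection{Proof of Theorem \ref{th33}}
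Subtracting a linear function from $f$, we assume that $f'(0)=0$. Let $4c:=\min_{[-2,2]}f''$. Let $\Psi(w):=cw^2$ for $|w|\le1$, and $\Psi(w):=c(2|w|-1)$ otherwise. A comparison of the second derivatives in $w$ shows that
\begin{equation}\label{eq414}
f(v+w)-f(v)-f'(v)w\ge2\Psi(w)\qquad(|v|\le1,\ w\in\R).
\end{equation}
We take $(C,\mu)$ from Lemma \ref{lem49} and rescale $\mu$ so that $\mu(C)\le\min(c/2,f'(1))$. We define $x$ by $x(0)=0$ and $f'(x'(t))=\mu(]-\infty,t])$. This function is $C^1$, it satisfies (c) and $0\le x'\le1$, and it is affine on each component of $\R\setminus C$.

Let $\phi$ be given by Lemma \ref{lem48}, and $A(t,u):=\phi(t,u-x(t))$. Then (a) holds; $DA$ vanishes on the graph because $A$ is minimal there. For $h\in AC_0$, an integration by parts gives $\int_0^1f'(x')h'\,dt=-\int h\,d\mu$. By (\ref{eq414}) and Lemma \ref{lem48},
\[
J(x+h)-J(x)\ge\int_0^1\big(2\Psi(h')+\phi(t,h)\big)\,dt-\int h\,d\mu\ge\int_0^1\Psi(h')\,dt .
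\]
This proves (b).

\subsection{Proof of Theorem \ref{th32}}
{\sf Conclusion (i).} A countable $K$ is removable by Lemmas \ref{lem41}, \ref{lem42} and \ref{lem43}. An uncountable $K$ contains a nowhere dense compact set $C$ which carries an atomless probability measure $\mu$. We apply the proof of Theorem \ref{th31} to $p(t)=\mu([0,t])$, $q=0$ and $U=[0,1]\setminus C$. By the last assertion of Lemma \ref{lem47}, the Lagrangian is $C^1$ for $t\notin C$, so $\Sigma\subset K$. The Euler equation fails on $[0,1]$ because $p$ is not constant.\\
{\sf Conclusion (ii).} Here $|K|=0$, and $|p_i(K)|=0$ by Lemma \ref{lem44}. We conclude with Lemmas \ref{lem41}, \ref{lem42} and \ref{lem43}.\\
{\sf Conclusion (iii).} The pair given by Theorem \ref{th33} satisfies (C{\sc sol}), (C{\sc int}-bis), $\Sigma\subset C\subset K$ and $q=0$. Its momentum is continuous and not constant.

\subsection{Proof of Corollary \ref{cor34}}
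We apply Theorem \ref{th33} with $f(v)=\sqrt{1+v^2}$, $K=[0,1]$, and $\varepsilon/2$ in place of $\varepsilon$. Then $x'$ is Lipschitz, and $x''>0$ a.e. on $C$. Let $\gamma$ be the graph of $x$ over $[0,1]$, parametrized by arclength, and let
\[
\Omega(t,u):=1+A(t,u)+\arctan\big((u-x(t))^2\big).
\]
We have $\ell=J(x)\ge1$, and the part of $\gamma$ over $[0,1]\setminus C$ has length less than $\varepsilon$. This gives ($\gamma$).

Let $z=(z_1,z_2):[0,1]\to\R^2$ be a Lipschitz path from $\gamma(0)$ to $\gamma(\ell)$. The function $\theta(s):=\min(1,\max_{[0,s]}z_1)$ is Lipschitz and nondecreasing from $0$ to $1$. It is locally constant where it differs from $z_1$. So, for a.e. $s$, either $\theta'=0$ or $(\theta,\theta')=(z_1,z_1')$. Consequently
\[
\int_0^1(1+A(z))|z'|\,ds\ge\int_0^1\Big(\sqrt{\theta'^2+z_2'^2}+A(\theta,z_2)\,\theta'\Big)ds .
\]
If we replace $\theta$ by the bi-Lipschitz function $\theta_\delta(s):=(1-\delta)\theta(s)+\delta s$, the right side becomes $J(z_2\circ\theta_\delta^{-1})$, which is at least $\ell$. Letting $\delta\to0$, we see that the left side is at least $\ell$. Thus $\gamma$ is a shortest path.

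If $z$ is also a shortest path, the last term of $\Omega$ contributes nothing to its length. Then $z$ stays in the graph of $x$ and has Euclidean length $\ell$, so it is a reparametrization of $\gamma$. This proves ($\alpha$). Finally ($\beta$) follows from $\frac12(|z'|^2+\Omega(z)^2)\ge\Omega(z)|z'|$, which is an equality for $z=\gamma$.

\section{Parameterized problems}
We state the envelope theorem, then we establish a multiplier rule, and we end with the proof of the theorem.

\subsection{An envelope theorem.} Let $P$ be an open subset of a real normed space $Y$, let $\pi_0\in P$, and let $L_0,...,L_m$ be continuous on $[0,1]\times M\times\R^n\times P$. We consider the following conditions on $(\mathcal V,\pi)$.
\vskip1mm
\noindent
\underline{\bf Condition on the solutions.}\\
{\bf (D{\sc sol})} For each $\pi\in P$ there is a solution $x(\pi)$. The mapping $\pi\mapsto x(\pi)$ is G\^ateaux differentiable from $P$ into $C^1([0,1],\R^n)$, and its differential $D_Gx$ is bounded on $P$.\\
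\underline{\bf Condition on the integrands.}\\
{\bf (D{\sc int})} There is $\xi\in L^1$ such that, for all $i$, $t$ and $\pi$, the function $L_i(t,\cdot,\cdot,\cdot)$ has at $(x(\pi)(t),x(\pi)'(t),\pi)$ a Hadamard differential of norm at most $\xi(t)$.
\vskip1mm
\noindent
This bound concerns only the points of the solutions. We write $x:=x(\pi_0)$, and we now denote by $\Sigma$ the union of the singular sets of the pairs $(L_i(\cdot,\cdot,\cdot,\pi_0),x)$, $0\le i\le m$.
\vskip1mm
\noindent
\underline{\bf Condition on the constraints.}\\
{\bf (D{\sc con})} At $\pi_0$, no nontrivial linear combination of $L_1,...,L_m$ satisfies the Euler equation along $x$ on $[0,1]\setminus\Sigma$.\\
\underline{\bf Conditions on the singular set.}\\
{\bf (D{\sc sin})} $\Sigma$ is countable.\\
{\bf (D{\sc sin}-bis)} $m=0$, $L_0(\cdot,\cdot,\cdot,\pi_0)$ satisfies (C{\sc int}-bis), and $\Sigma$ is $\sigma$-finite for $\H^{1/2}$.

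\begin{theorem}\label{th51} {\bf (Envelope Theorem).}
\begin{itemize}
\item[{\bf (I)}] Assume (D{\sc sol}), (D{\sc int}), (D{\sc con}), and either (D{\sc sin}) or (D{\sc sin}-bis). There exist $\lambda_1,...,\lambda_m$, with $\lambda_i\ge0$ and $\lambda_iJ_i(x,\pi_0)=0$ for $i\le k$, such that $\mathcal L:=L_0+\sum\lambda_iL_i$ satisfies at $\pi_0$ the Euler equation along $x$ on $[0,1]$. The value function is G\^ateaux differentiable at $\pi_0$, and
\begin{equation}\label{eq51}
D_GV(\pi_0)\cdot\varpi=\int_0^1D_4\mathcal L(t,x(t),x'(t),\pi_0)\cdot\varpi\,dt\qquad(\varpi\in Y).
\end{equation}
\item[{\bf (II)}] Let $K$ be as in Theorem \ref{th32} (iii). There is a problem with $m=0$, $M=P=Y=\R$ and $L_0$ everywhere differentiable, for which (\ref{eq51}) is false at every $\pi_0$. It satisfies (D{\sc sol}), (D{\sc int}), $\Sigma\subset K$ and, after a change of sign, all the assumptions of \cite{BY}, Theorem 5.1 (III), except (B{\sc int}1).
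\end{itemize}
\end{theorem}

\begin{remark} Assertion (I) does not contain the theorem of \cite{BY}. It needs no bound on a tube, but it asks more of the mapping $\pi\mapsto x(\pi)$.
\end{remark}

\subsection{Multipliers.}
\begin{lemma}\label{lem53} Under (D{\sc sol}), (D{\sc int}), (D{\sc con}) and (D{\sc sin}), there exist multipliers as in Theorem \ref{th51} (I), for which $\mathcal L$ satisfies the Euler equation on $[0,1]$.
\end{lemma}
\begin{proof} We omit $\pi_0$ from the notation. Let $p^i$, $q^i$ be the momentum and the force of $L_i$. Let $U:=[0,1]\setminus\Sigma$, and let $\delta_i(h):=\int(q^i\cdot h+p^i\cdot h')\,dt$ for $h\in C_c^\infty(U\cap\,]0,1[,\R^n)$. By (D{\sc con}), the forms $\delta_1,...,\delta_m$ are linearly independent. We choose test functions $e_1,...,e_m$ biorthogonal to them. We set $\lambda_i:=-\delta_0(e_i)$, and $e(c):=\sum c_ie_i$ for $c\in\R^m$.

As in Halkin \cite{Ha}, we restore the constraints with Brouwer's theorem. Let $G(h):=(J_i(x+h)-J_i(x))_{1\le i\le m}$. By (\ref{eq41}), $G(e(c))=c+o(|c|)$. For small $y\in\R^m$, the continuous mapping $c\mapsto c-G(e(c))+y$ sends the ball $|c|\le2|y|$ into itself. A fixed point $c(y)$ satisfies $c(y)=y+o(|y|)$, and so
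\begin{equation}\label{eq52}
G(e(c(y)))=y,\qquad J_0(x+e(c(y)))-J_0(x)=-\lambda\cdot y+o(|y|).
\end{equation}
For $i\le k$, we take for $y$ a negative multiple of the $i$-th basis vector and obtain $\lambda_i\ge0$. If $J_i(x)<0$, both signs are admissible, and $\lambda_i=0$.

Let $h$ be a test function with $\delta_1(h)=...=\delta_m(h)=0$. Then $G(sh+e(c))=c+o(|s|+|c|)$. For small $s$, Brouwer's theorem on the ball $|c|\le|s|$ gives a zero $c=o(s)$ of this mapping. Minimality yields $s\,\delta_0(h)+o(s)\ge0$, hence $\delta_0(h)=0$. It follows that $\delta_0+\sum\lambda_i\delta_i=0$. This is the Euler equation of $\mathcal L$ on $U$.

Let $O$ be the complement in $[0,1]$ of the supports of the $e_i$. It is open and contains $\Sigma$. Let $t_0\in O$, and let $h_r$ be as in (\ref{eq42}). By (\ref{eq43}), $|G(h_r)|/r$ is bounded as $r\to0$. For small $r$ the support of $h_r$ lies in $O$, so the effects of $h_r$ and $e(c)$ on each $J_i$ add up. Thus $x+h_r+e(c(-G(h_r)))$ is admissible, and (\ref{eq52}) gives
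\[
0\le J_0(x+h_r)-J_0(x)+\lambda\cdot G(h_r)+o(r).
\]
By Lemma \ref{lem42}, the momentum of $\mathcal L$ is continuous on $O$. On $U$ it is a.e. equal to a continuous function, and the two functions agree on $O\cap U$. So it is a.e. equal to a continuous function on $[0,1]$. The force of $\mathcal L$ is integrable by (D{\sc int}). As $\Sigma$ is countable, Lemma \ref{lem43} applies.
\end{proof}

\subsection{Proof of Theorem \ref{th51}}
{\bf Conclusion (I).} The Euler equation comes from Lemma \ref{lem53} under (D{\sc sin}), and from Theorem \ref{th32} (ii) under (D{\sc sin}-bis).

Let $\varpi\in Y$, $\pi_s:=\pi_0+s\varpi$ and $j_i(s):=J_i(x(\pi_s),\pi_s)$. The function $z:=D_Gx(\pi_0)\cdot\varpi$ vanishes at $0$ and $1$. By the chain rule for Hadamard differentials, the integrand of $j_i(s)$ is differentiable in $s$ on an interval around $0$ which does not depend on $t$. Its derivative is bounded by a constant times $\xi(t)$. The mean value theorem and dominated convergence give
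\[
j_i'(0)=\int_0^1\big(q^i\cdot z+p^i\cdot z'+D_4L_i\cdot\varpi\big)\,dt .
\]
If $i\ge1$ and $\lambda_i\ne0$, then $j_i\le0=j_i(0)$, so that $j_i'(0)=0$. Hence $j_0'(0)=j_0'(0)+\sum\lambda_ij_i'(0)$. In this sum, the terms in $z$ and $z'$ cancel by the Euler equation of $\mathcal L$. Since $j_0(s)=V(\pi_s)$, we obtain (\ref{eq51}). Its right side is linear and continuous in $\varpi$ by (D{\sc int}).\\
{\bf Conclusion (II).} We take $x$, $A$ and $\mu$ from Theorem \ref{th33} with $f(v)=\frac12v^2$. We set $a_0:=x(0)$, $a_1:=x(1)$, $\kappa(t):=t(1-t)$, and
\[
L_0(t,u,v,\pi):=\tfrac12\big(v-\pi\kappa'(t)\big)^2+A\big(t,u-\pi\kappa(t)\big).
\]
The unique solution of $(\mathcal V,\pi)$ is $x+\pi\kappa$, which is affine in $\pi$, and $V$ is constant. Since $L_0$ is smooth for $t\notin K$, we have $\Sigma\subset K$. Along the solution, the differential of $L_0$ in $(u,v,\pi)$ is $(0,x'(t),-x'(t)\kappa'(t))$. It is continuous in $t$ and independent of $\pi$. This gives (D{\sc int}), together with the continuity and measurability assumptions of \cite{BY}. However, for every $\pi_0$,
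\[
\int_0^1D_4L_0\,dt=-\int_0^1x'\kappa'\,dt=\int\kappa\,d\mu>0=V'(\pi_0).
\]

\begin{thebibliography}{99}
\bibitem{ALP} V. Aversa, M. Laczkovich, D. Preiss, {\it Extension of differentiable functions}, Comment. Math. Univ. Carolin. {\bf 26} (1985), 597--609.
\bibitem{BM} J. M. Ball, V. J. Mizel, {\it One-dimensional variational problems whose minimizers do not satisfy the Euler--Lagrange equation}, Arch. Rational Mech. Anal. {\bf 90} (1985), 325--388.
\bibitem{Be} A. S. Besicovitch, {\it On the definition of tangents to sets of infinite linear measure}, Proc. Cambridge Philos. Soc. {\bf 52} (1956), 20--29.
\bibitem{BP} C. J. Bishop, Y. Peres, {\it Fractals in Probability and Analysis}, Cambridge University Press, 2017.
\bibitem{BY} J. Blot, H. Yilmaz, {\it Envelope theorems for static optimization and Calculus of Variations}, arXiv preprint, August 2021.
\bibitem{Cl} F. Clarke, {\it Functional Analysis, Calculus of Variations and Optimal Control}, Springer, 2013.
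\bibitem{FM} A. Ferriero, E. M. Marchini, {\it On the validity of the Euler--Lagrange equation}, J. Math. Anal. Appl. {\bf 304} (2005), 356--369.
\bibitem{GG} M. Giaquinta, E. Giusti, {\it Differentiability of minima of non-differentiable functionals}, Invent. Math. {\bf 72} (1983), 285--298.
\bibitem{Gr} R. Gratwick, {\it Variations, approximation, and low regularity in one dimension}, arXiv:1503.06748.
\bibitem{GP} R. Gratwick, D. Preiss, {\it A one-dimensional variational problem with continuous Lagrangian and singular minimizer}, arXiv:1002.3070.
\bibitem{Ha} H. Halkin, {\it Implicit functions and optimization problems without continuous differentiability of the data}, SIAM J. Control {\bf 12} (1974), 229--236.
\bibitem{LLS} C. Lange, A. Lytchak, C. S\"amann, {\it Lorentz meets Lipschitz}, arXiv:2009.08834.
\bibitem{LY} A. Lytchak, A. Yaman, {\it On H\"older continuous Riemannian and Finsler metrics}, Trans. Amer. Math. Soc. {\bf 358} (2006), 2917--2926.
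\bibitem{Ro} C. A. Rogers, {\it Sets non-$\sigma$-finite for Hausdorff measures}, Mathematika {\bf 9} (1962), 95--103.
\bibitem{SS} C. S\"amann, R. Steinbauer, {\it On geodesics in low regularity}, arXiv:1710.10887.
\end{thebibliography}

\end{document}
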